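# Deciding Global Gradient Domination in Stochastic Linear-Quadratic Control Is ∀ℝ-Complete, Even with One Input and One Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Jia proved that the cost of the infinite-horizon stochastic linear-quadratic (SLQ) problem is gradient dominated on each sublevel set, with a constant that depends on the initial cost. We ask when this dependence can be removed. We prove that the question is complete for the universal theory of the reals, and hence coNP-hard, when the state dimension is part of the input. This holds already for one input, one Brownian motion, identity weights and initial covariance, and a given stabilizer. The reduction produces only two extreme behaviours. Either the gradient flow reaches optimality gap 1 in a time bounded over all initial stabilizers, or the best domination constant and the worst-case time grow linearly in the initial gap, which is the fastest growth possible. Moreover, unless P = NP, neither quantity can be approximated in polynomial time within a factor $\gamma^{1-\varepsilon}$, where the gap level $\gamma$ is given in binary and $\varepsilon\in(0,1)$ is fixed.

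**Keywords:** stochastic linear-quadratic control, policy gradient, gradient domination, controlled diffusion, computational complexity

## 1 Introduction

Policy gradient (PG) methods are a basic tool of reinforcement learning, and linear-quadratic control is the setting in which their convergence is best understood. The usual explanation is gradient domination: the squared gradient controls the optimality gap. If one constant works on the whole feasible set, the gradient flow has one exponential rate for all initial policies. Otherwise the guaranteed rate deteriorates as the initial cost grows.

We study this distinction for the system $[A,C;B,D]$,
$$dX=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X\in\mathbb R^n,\quad u\in\mathbb R^m,$$
where $W$ is a one-dimensional Brownian motion independent of $X(0)$. The cost of the feedback $u=KX$ is
$$J(K)=E\int_0^\infty (X^\top QX+u^\top Ru)\,dt .$$

Zhang and Jia (2024) proved gradient domination on $\{J\le J(K_0)\}$ with a constant cubic in $J(K_0)$, and deduced convergence of gradient flow and gradient descent. The dependence on $K_0$ is sometimes unnecessary. For $dX=u\,dt+u\,dW$ the stabilizers form the interval $(-2,0)$, and one constant works for all of them. If the noise is deleted, no such constant exists. Stabilizability has a linear matrix inequality (LMI) test (Ait Rami and Zhou, 2000), so one might hope for a similar test for global gradient domination. We show that none exists unless two complexity classes coincide.

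**Related work.** In discrete time, with positive definite weights and initial covariance, gradient domination is always global. This holds both without noise (Fazel et al., 2018) and with multiplicative noise (Gravell et al., 2021).

For deterministic systems in continuous time it holds on sublevel sets (Fatkhullin and Polyak, 2021; Mohammadi et al., 2022). Cui, Jiang and Sontag (2024) showed that the global inequality fails already for a scalar system, and proved a saturated version of it. See Sontag (2026) for a recent account, and Watanabe and Zheng (2026) for a unified analysis of the two time models.

Hardness results in feedback design typically impose constraints on the gain (Blondel and Tsitsiklis, 1997; Liu, 2026). Here the gain is unconstrained and the full state is observed. Closest in spirit is the theorem of Gaubert and Qu (2017) that checking strict positivity of a completely positive map is NP-hard. We know of no earlier complexity lower bound for gradient domination of a linear-quadratic cost.

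**Contribution.** We prove the following worst-case results for rational data with the state dimension as part of the input.

1. Global gradient domination and boundedness of the set of stabilizers are both $\forall\mathbb R$-complete, even for $m=1$ (Theorem 3.2).
2. It is $\forall\mathbb R$-hard to distinguish a bounded worst-case convergence time of the gradient flow from one that is linear in the initial gap (Theorem 4.1).
3. On the sublevel set of gap $\gamma$, the best constant and the worst-case time are NP-hard to approximate within $\gamma^{1-\varepsilon}$ (Theorem 4.3).

The difficulty arises only when the control enters both the drift and the diffusion (Corollary 3.1). The results concern the convergence guarantee, not the computation of the optimal gain.

The construction uses the classical observation that high gain makes an actuator state track a linear function of the other states (Young et al., 1977). In our systems the controlled diffusion permits this only for functions that are free of noise. Large stabilizers therefore exist only if a hidden output feedback problem is solvable. We encode a quartic form in that problem through Laguerre expansions in the manner of Wiener (1958).

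Section 2 states the problem. Section 3 constructs the systems and studies their stabilizers and cost. Section 4 treats the gradient methods, and Section 5 gives an example. The longer proofs are in the appendices.

**Notation.** We write $A_K=A+BK$ and $C_K=C+DK$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The least eigenvalue of a symmetric matrix is $\lambda_1(\cdot)$.

## 2 Preliminaries and problem statement

### 2.1 Mean-square stabilizability

A pair $(A',C')$ is *stable* if every solution of $dX=A'X\,dt+C'X\,dW$ satisfies $E|X(t)|^2\to0$. The second moment solves a linear differential equation, so stability is equivalent to $E\int_0^\infty|X|^2dt<\infty$ for all deterministic initial states. Stability forces $A'$ to be Hurwitz. The set of stabilizers is $\mathcal K=\{K:(A_K,C_K)\text{ is stable}\}$.

We test stability with formal series. A *series* is a sum $f=\sum_{j\ge0}f_j$ with $f_0\in\mathbb R$ and $f_j\in L^2(\mathbb R_+^j)$. We put $\|f\|^2=\sum_j\|f_j\|^2\in[0,\infty]$. A *polynomial* is a series with finitely many terms. Multiplication is defined by
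$$(f_ig_j)(t_1,\dots,t_{i+j})=f_i(t_1,\dots,t_i)\,g_j(t_{i+1},\dots,t_{i+j}),$$
so $\|f_ig_j\|=\|f_i\|\|g_j\|$. If $f_0=0$, then $(1-f)^{-1}=\sum_{l\ge0}f^l$.

For Hurwitz $A'$, let $X[A',C',x]$ be the vector-valued series whose term of degree $j\ge1$ is
$$e^{A't_j}C'e^{A't_{j-1}}\cdots C'e^{A't_1}x .$$

**Lemma 2.1.** *Let $A'$ be Hurwitz, and suppose that $X[A',C',x]$ is a polynomial for every $x$. Let $d$ be a column vector, $e$ a row vector, $f=eX[A',C',d]$ and $\kappa=(1-f)^{-1}$. Then*
$$eX[A',C'+de,d]=\kappa-1,$$
*and $(A',C'+de)$ is stable if and only if $\|\kappa\|<\infty$.*

*Proof.* For any diffusion matrix $C''$, the second moment satisfies
$$S(t)=e^{A't}xx^\top e^{A'^\top t}+\int_0^te^{A'(t-s)}C''S(s)C''^\top e^{A'^\top(t-s)}ds .$$
Iterate this equation, take traces and integrate the nonnegative terms. This gives $E\int_0^\infty|X|^2dt=\|X[A',C'',x]\|^2$.

Write $X^x=X[A',C',x]$. Expanding every factor $C'+de$ gives
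$$X[A',C'+de,x]=X^x+(eX^x)\,\kappa\,X^d .$$
Taking $x=d$ and applying $e$ proves the identity, and with it the necessity of $\|\kappa\|<\infty$. Sufficiency follows because multiplication by a polynomial preserves finiteness of the norm. ∎

### 2.2 Problem statement

We assume throughout that $\mathcal K\neq\emptyset$ and that $Q$, $R$ and $\Sigma_0=EX(0)X(0)^\top$ are positive definite. For $K\in\mathcal K$, let $P_K$ and $Y_K$ solve
$$A_K^\top P_K+P_KA_K+C_K^\top P_KC_K+Q+K^\top RK=0,\tag{2.1}$$
$$A_KY_K+Y_KA_K^\top+C_KY_KC_K^\top+\Sigma_0=0.\tag{2.2}$$
Let $K^*$ be the optimal gain and $\delta(K)=J(K)-J(K^*)$. We use the following facts from Zhang and Jia (2024).

- $J(K)=\operatorname{Tr}(P_K\Sigma_0)=\operatorname{Tr}\big(Y_K(Q+K^\top RK)\big)$.
- $\nabla J(K)=2M_KY_K$, where $M_K=RK+B^\top P_K+D^\top P_KC_K$.
- Sublevel sets are compact, and the flow $\dot K_t=-\nabla J(K_t)$ exists for all $t\ge0$.
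- If $B\ne0$, then
$$\|K\|_F\le\frac{2\|B\|J(K)}{\lambda_1(\Sigma_0)\lambda_1(R)}+\frac{\|A\|}{\|B\|}.\tag{2.3}$$

For $\gamma\ge1$, define the best domination constant and the worst-case time by
$$\mu(\gamma)=\sup_{0<\delta(K)\le\gamma}\frac{\delta(K)}{\|\nabla J(K)\|_F^2},\qquad T(\gamma)=\sup_{\delta(K_0)\le\gamma}\inf\{t\ge 0:\delta(K_t)\le1\}.$$
The cost is *globally gradient dominated* if $\sup_\gamma\mu(\gamma)<\infty$. Asymptotic notation in $\gamma$ always refers to a fixed problem.

An *instance* consists of rational matrices $A,B,C,D,Q,R,\Sigma_0$ and one rational stabilizer. The standing assumptions can then be checked in polynomial time.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to solvability of integer polynomial equations and inequalities over $\mathbb R$. The class of their complements is $\forall\mathbb R$. It contains coNP; see Schaefer and Štefankovič (2017).

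## 3 The properties of feasible set and function

### 3.1 A family of systems

A *test pair* $(\Pi,\tau)$ consists of a quartic form
$$\Pi(s)=\sum_{w\in\{1,\dots,N\}^4}\pi_w\,s_{w_1}s_{w_2}s_{w_3}s_{w_4}$$
with positive rational coefficients, and a rational number $0<\tau\le\bar\pi:=\sum_w\pi_w$. Let $\Pi^*$ be the maximum of $\Pi$ on $\{s\ge0:\sum_i s_i=1\}$. We build a system whose set of stabilizers detects the sign of $\Pi^*-\tau$.

Let $\ell$ be the encoding length of the pair. **The letter $c$ denotes a bound $2^{\mathrm{poly}(\ell)}$**, with a universal polynomial that may change between occurrences. By Cramer's rule, such a bound holds for solutions of nonsingular rational linear systems of polynomial encoding length. It also holds for the reciprocal of the least nonzero singular value of a rational matrix of polynomial encoding length.

**Laguerre blocks.** Let $\Lambda_q$ be the lower triangular matrix, indexed by $0,\dots,q$, with $-2$ on the diagonal and $-4$ everywhere below it. Let $\beta_q=(2,\dots,2)^\top$. The components $\psi_i(t)$ of $e^{\Lambda_qt}\beta_q$ do not depend on $q$, and their Laplace transforms are
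$$\hat\psi_i(s)=\frac2{s+2}\Big(\frac{s-2}{s+2}\Big)^i.\tag{3.1}$$
They are orthonormal because $\Lambda_q+\Lambda_q^\top+\beta_q\beta_q^\top=0$. The products $\psi_w=\psi_{w_1}\cdots\psi_{w_j}$, indexed by words $w$, are therefore orthonormal too. For a vector $x$ we write $\psi[x]=\sum_ix_i\psi_i$.

**Weights.** Put $\sigma=\max_{0\le t\le1}t^4(1-t)=256/3125$. For $w\in\{0,\dots,N\}^4$ choose nonzero rational vectors $g_w\in\mathbb R^{q+1}$ with pairwise disjoint supports in $\{1,\dots,q\}$, as follows.

- If $w$ has no letter $0$, then $|g_w|^2=\pi_w/\bar\pi$.
- The remaining values $|g_w|^2$ are equal and sum to $\sigma\tau/\bar\pi<1$.

This takes polynomial time. To obtain squared norm $a/b$, write $ab$ in binary, express each power of two as one or two squares, and divide the square roots by $b$. Thus $q\ge N$ is polynomial in $\ell$.

**The system.** There is one input $u$. The state consists of scalars $z,\eta_1,\dots,\eta_4$, vectors $\xi\in\mathbb R^{N+1}$ and $p\in\mathbb R^{q+1}$, and a vector $\chi_v\in\mathbb R^{N+1}$ for each word $v$ of length at most 3 over $\{0,\dots,N\}$. Define
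$$o_v=\beta_N^\top\chi_v\quad(|v|\le3),\qquad o_w=g_w^\top p\quad(|w|=4).$$
With $\emptyset$ denoting the empty word, the equations are
$$\begin{aligned}
dz&=(2z+u)\,dt,\\
d\xi&=\Lambda_N\xi\,dt+\beta_N\,u\,dW,\\
d\eta_1&=-2\eta_1\,dt+2(u-o_\emptyset)\,dW,\\
d\eta_i&=-2\eta_i\,dt+2\eta_{i-1}\,dW\qquad(i=2,3,4),\\
dp&=\Lambda_qp\,dt+\beta_q\,\eta_4\,dW,\\
d\chi_v&=\Lambda_N^\top\chi_v\,dt+(o_{0v},\dots,o_{Nv})^\top dW.
\end{aligned}\tag{3.2}$$
Collect all states except $z$ in a vector $y$, and write $o_\emptyset=r^\top y$. Then
$$dy=A_0y\,dt+\big[C_0y+d\,(u-r^\top y)\big]dW,$$
where $A_0$ is block diagonal and Hurwitz. The vector $d$ has $\beta_N$ in the block $\xi$, has $2$ in the coordinate $\eta_1$, and vanishes elsewhere. The matrix $C_0$ acts along the acyclic chain
$$\eta_1\to\eta_2\to\eta_3\to\eta_4\to p\to(\chi_v)_{|v|=3}\to(\chi_v)_{|v|=2}\to(\chi_v)_{|v|=1}\to\chi_\emptyset\to\xi .$$
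Hence every $X[A_0,C_0,x]$ is a polynomial of degree at most 10.

Let $\mathsf y=X[A_0,C_0,d]$, and let $\mathsf o_v$ be the functional $o_v$ applied to $\mathsf y$. Following the chain gives
$$\mathsf o_w=\psi_0^4\,\psi[g_w]\quad(|w|=4),\qquad \mathsf o_v=\sum_i\mathsf o_{iv}\psi_i\quad(|v|\le3).$$
In particular,
$$\varrho:=r^\top\mathsf y=\psi_0^4\sum_{|w|=4}\psi[g_w]\,\psi_w .$$
The components of $\mathsf y$ are
$$\eta_i:\ \psi_0^i,\qquad p_j:\ \psi_0^4\psi_j,\qquad \chi_v:\ \sum_i\mathsf o_{iv}\cdot e^{\Lambda_N^\top t}e_i,\qquad \xi_i:\ (1+\varrho)\psi_i,\tag{3.3}$$
where $t$ is the last variable and $e_i$ is a coordinate vector.

Let $\mathcal N$ be the range of $[C_0\ \ d]$. We call $\phi$ *noise-free* if $\phi\perp\mathcal N$, that is, if $\phi^\top y$ has no diffusion term.

**Lemma 3.1.**

*(a) For every $\phi$ we have $c^{-1}|\phi|\le\|\phi^\top\mathsf y\|\le c|\phi|$.*

*(b) As $\phi$ ranges over the noise-free vectors, $F=\phi^\top(A_0-2I)$ ranges exactly over the functionals $Fy=x^\top\xi+\tilde x^\top p$ with $x_0=\tilde x_0=0$.*

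*Proof.* (a) Suppose $\phi^\top\mathsf y=0$. By (3.3), the term of degree 10 shows that $\phi$ vanishes on $\xi$. Degrees 1 to 5 then show that it vanishes on the $\eta_i$ and on $p$. Setting the last variable to zero in the remaining terms gives $\sum_{v,i}\phi_{\chi_v,i}\,\mathsf o_{iv}=0$. The series $\mathsf o_{iv}$ are nonzero and pairwise orthogonal, so $\phi=0$.

Thus the Gram matrix $V$ of the components of $\mathsf y$ is positive definite. Since $(A_0,C_0)$ is stable, $V$ is the unique solution of the rational system $A_0V+VA_0^\top+C_0VC_0^\top+dd^\top=0$. This gives both bounds.

(b) The signals $u$, $u-o_\emptyset$, $\eta_1,\dots,\eta_4$ and $o_v$ for $1\le|v|\le4$ are linearly independent functionals of $(y,u)$. By (3.2), $\phi$ is therefore noise-free exactly when it is supported on $(\xi,p)$ and $\phi_\xi^\top\beta_N=\phi_p^\top\beta_q=0$. The claim follows because $\Lambda_j-2I$ is invertible and $(\Lambda_j-2I)e_0=-2\beta_j$ for $j=N,q$. ∎

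The closed-loop drift of (3.2) is block triangular. It is Hurwitz exactly for the feedbacks
$$u=k(\phi^\top y-z),\qquad k>2,\quad\phi\text{ arbitrary}.\tag{3.4}$$
Let $H_k$ be the map from $h$ to $u=k(h-z)$, where $\dot z=2z+u$ and $z(0)=0$. Its transfer function is
$$\hat H_k(s)=\frac{k(s-2)}{s+k-2}.\tag{3.5}$$
We apply $H_k$ to a series through the last variable of each term.

**Lemma 3.2.** *The feedback (3.4) is stabilizing if and only if $\|(1-f)^{-1}\|<\infty$, where*
$$f=H_k(\phi^\top\mathsf y)-\varrho .$$
*In particular, $u=2\sum_{i=1}^N\chi_{\emptyset,i}-4z$ is always stabilizing.*

*Proof.* The criterion is Lemma 2.1 with drift $A_K$, diffusion matrix $\operatorname{diag}(C_0,0)$, column $(d,0)$, and the row that represents $u-r^\top y$.

For the stated feedback, $k=4$. The matrix $\Lambda_N$ commutes with the downward shift, so $4\phi^\top\mathsf y=\sum_{i\ge1}\mathsf o_i\psi_{i-1}$. By (3.1) and (3.5), $H_4\psi_{i-1}=4\psi_i$. Hence $f=-\mathsf o_0\psi_0$. This polynomial is homogeneous and $\|f\|^2=\sum_{w_4=0}|g_w|^2<1$. Therefore $\|(1-f)^{-1}\|^2=\sum_l\|f\|^{2l}<\infty$. ∎

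### 3.2 The properties of set

For a noise-free $\phi$, put
$$F=\phi^\top(A_0-2I),\qquad \bar C=C_0+d(F-r^\top),\qquad\bar\kappa=\big(1-(F-r^\top)\mathsf y\big)^{-1}.\tag{3.6}$$
The control $u=Fy$ keeps the state on the hyperplane $z=\phi^\top y$, and the motion there is governed by $(A_0,\bar C)$. Whether this motion can be stable depends on the number
$$\Gamma_*=1+\sigma(\tau-\Pi^*)/\bar\pi\in(0,2).$$

**Lemma 3.3.**

*(a) If $\Pi^*>\tau$, then $(A_0,\bar C)$ is stable for some noise-free $\phi$. If $\Pi^*\ge\tau+2^{-\ell}$, this $\phi$ can be taken rational of polynomial length.*

*(b) For every noise-free $\phi$, we have $\limsup_j\|\bar\kappa_j\|^{2/j}\ge\Gamma_*^{1/9}$.*

*Proof.* Write $Fy=x^\top\xi+\tilde x^\top p$ as in Lemma 3.1. By (3.3),
$$1-(F-r^\top)\mathsf y=(1+\varrho)(1-\psi[x])-\psi_0^4\psi[\tilde x]=(1-\mathsf b)(1-\psi[x]),$$
where
$$\mathsf b=\psi_0^4\,\psi[\tilde x]\,(1-\psi[x])^{-1}-\varrho .$$
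Thus $\bar\kappa=(1-\psi[x])^{-1}(1-\mathsf b)^{-1}$.

The words occurring in $(1-\psi[x])^{-1}$ have no letter $0$. Each word occurring in $\mathsf b$ has the form $0000\,j\,w$, where $j\ne0$ and $w$ either has no letter $0$ or has length 4. Consider a word of the first kind followed by any number of words of the second kind. In it, the pattern "four zeros followed by a nonzero letter" occurs exactly at the beginnings of the words of the second kind. The factorization is therefore unique. By orthonormality, for every $t>0$,
$$\sum_jt^j\|\bar\kappa_j\|^2=\Big(\sum_{j\ge0}t^j|x|^{2j}\Big)\Big(\sum_{l\ge0}\Gamma(t)^l\Big),\qquad\Gamma(t):=\sum_jt^j\|\mathsf b_j\|^2.\tag{3.7}$$

Put $g(x)=\sum_wx_{w_1}x_{w_2}x_{w_3}x_{w_4}\,g_w$. Since $x_0=0$ and the supports of the $g_w$ are disjoint, $|g(x)|^2=\Pi(x_1^2,\dots,x_N^2)/\bar\pi$. For $t|x|^2<1$,
$$\Gamma(t)=\frac{t^5|\tilde x|^2}{1-t|x|^2}-2t^9\,\tilde x^\top g(x)+t^9\Big(1+\frac{\sigma\tau}{\bar\pi}\Big).$$
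The minimum over $\tilde x$ is attained at $\tilde x=t^4(1-t|x|^2)g(x)$, which satisfies $\tilde x_0=0$. Its value is
$$t^9\Big(1+\frac{\sigma\tau-(1-t|x|^2)\,\Pi(tx_1^2,\dots,tx_N^2)}{\bar\pi}\Big).$$
By homogeneity of $\Pi$, the minimum of this over $t|x|^2<1$ is $t^9\Gamma_*$, attained with $t|x|^2=4/5$.

For (a), take $t=1$ and a minimizer. Then (3.7) is finite and Lemma 2.1 applies. If $\Pi^*\ge\tau+2^{-\ell}$, then $1-\Gamma_*\ge1/c$. Near the minimizer, $\Gamma(1)$ is $c$-Lipschitz in $(x,\tilde x)$. Rounding to polynomially many bits therefore preserves $|x|<1$ and $\Gamma(1)<1$.

For (b), take $t=\Gamma_*^{-1/9}$. Either $t|x|^2\ge1$ or $\Gamma(t)\ge1$, so (3.7) diverges. ∎

A *cheap ray* is a family of stabilizers $K'+kE$, $k\ge3$, with $E\neq0$ and $J(K'+kE)=O(k)$. This property does not depend on the choice of the positive definite matrices $Q,R,\Sigma_0$.

**Theorem 3.1.** *Consider the system (3.2).*

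*(a) If $\Pi^*>\tau$, then $\mathcal K$ contains a cheap ray. If $\Pi^*\ge\tau+2^{-\ell}$ and $Q,R,\Sigma_0$ are identities, it can be chosen with $\|K'\|_F\le c$, $\|E\|_F\ge1$ and $J(K'+kE)\le ck$.*

*(b) If $\Pi^*<\tau$, then $\mathcal K$ is bounded. Every stabilizer satisfies $\|K\|_F\le c\,(\tau-\Pi^*)^{-2n^2}$.*

*Proof of (a).* Take $\phi$ from Lemma 3.3(a). Put $\zeta=z-\phi^\top y$ and $u=Fy-k\zeta$. Since $\phi$ is noise-free,
$$\dot\zeta=(2-k)\zeta,\qquad dy=A_0y\,dt+(\bar Cy-k\zeta d)\,dW .$$
Let $\bar P\succ0$ solve $A_0^\top\bar P+\bar PA_0+\bar C^\top\bar P\bar C+2I=0$. By Itô's formula, the drift of $y^\top\bar Py$ is at most
$$-|y|^2+\big(|\bar C^\top\bar Pd|^2+d^\top\bar Pd\big)k^2\zeta^2 .$$
For $k\ge3$ we have $\int_0^\infty k^2\zeta^2dt\le\frac32k\,\zeta(0)^2$. Hence $E\int_0^\infty(|y|^2+z^2+u^2)\,dt$ is at most a constant times $k\,E|X(0)|^2$. So these gains are stabilizing and form a cheap ray. If $\phi$ is rational of polynomial length, so is $\bar P$, and the constant is at most $c$. ∎

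Part (b) must exclude all large gains, whatever their form. It is proved in Appendix B.

### 3.3 Gradient domination property

The next lemma applies to every SLQ problem. Its part (a) adapts the saturated inequality of Cui, Jiang and Sontag (2024).

**Lemma 3.4.**

*(a) We have $\mu(\gamma)=O(\gamma)$, and $\|\nabla J\|_F$ is bounded away from zero on $\{\delta\ge1\}$.*

*(b) If $\mathcal K$ is bounded, there is $a>0$ with $\max\{\delta,\delta^2\}\le a\|\nabla J\|_F^2$ on all of $\mathcal K$.*

*(c) If $\mathcal K$ contains a cheap ray, then $\mu(\gamma)=\Theta(\gamma)$.*

*Proof.* Let $\Delta=K-K^*$. Subtracting the equations (2.1) for $K$ and $K^*$ and pairing with $Y_{K^*}$ gives
$$\delta(K)=2\operatorname{Tr}(\Delta^\top M_KY_{K^*})-\operatorname{Tr}\big(\Delta^\top(R+D^\top P_KD)\Delta Y_{K^*}\big);$$
see Zhang and Jia (2024, Appendix C.2). Testing (2.2) on an eigenvector of $Y_K$ gives $\lambda_1(Y_K)\ge\lambda_1(\Sigma_0)/(2\|A_K\|)$. Since $2M_K=\nabla J(K)Y_K^{-1}$,
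$$\delta(K)+a_1\|\Delta\|_F^2\le a_2\|A_K\|\,\|\Delta\|_F\,\|\nabla J(K)\|_F,\tag{3.8}$$
where $a_1=\lambda_1(R)\lambda_1(Y_{K^*})$ and $a_2=2\|Y_{K^*}\|/\lambda_1(\Sigma_0)$. In particular,
$$\delta\le\frac{a_2^2\|A_K\|^2}{4a_1}\|\nabla J\|_F^2,\qquad\delta\le a_2\|A_K\|\,\|\Delta\|_F\|\nabla J\|_F.\tag{3.9}$$
This proves (b).

For (a), use the first bound of (3.9) when $\|\Delta\|_F\le1$. When $\|\Delta\|_F\ge1$, (3.8) gives $\|\nabla J\|_F\ge a_1/\big(a_2(\|A_{K^*}\|+\|B\|)\big)$.

For (c), let $\gamma$ be large. The ray contains a gain $K_0$ with $\delta(K_0)\le\gamma$ whose distance $\rho_\gamma$ from the compact set $\{\delta\le1\}$ is $\Omega(\gamma)$. By (a), the flow from $K_0$ reaches that set. Along the flow,
$$\frac d{dt}\sqrt{\delta(K_t)}\le-\frac{\|\dot K_t\|_F}{2\sqrt{\mu(\gamma)}} .$$
Integration gives
$$\mu(\gamma)\ge\rho_\gamma^2/(4\gamma),\tag{3.10}$$
which together with (a) proves (c). ∎

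**Corollary 3.1.** *If $B=0$, the cost is globally gradient dominated. If $B\neq0$ and $D=0$, it is not.*

*Proof.* The first claim follows from (3.9). In the second case $K^*=-R^{-1}B^\top P_{K^*}\ne0$. For $K=kK^*$ with $k\ge1$,
$$A_K^\top P_{K^*}+P_{K^*}A_K+C^\top P_{K^*}C=-Q-(2k-1)K^{*\top}RK^* .$$
Thus $kK^*\in\mathcal K$ and $J(kK^*)\le kJ(K^*)$, so there is a cheap ray. ∎

The general case rests on the following lemma, proved in Appendix C.1.

**Lemma 3.5.** *From an existential sentence over the reals one can compute in polynomial time a test pair such that $\Pi^*>\tau$ if the sentence is true and $\Pi^*<\tau$ if it is false.*

**Theorem 3.2.** *Deciding whether the cost of an instance is globally gradient dominated is $\forall\mathbb R$-complete. So is deciding whether $\mathcal K$ is bounded. Both problems remain $\forall\mathbb R$-hard for $m=1$ and identity matrices $Q,R,\Sigma_0$, under the promise that $\mathcal K$ is bounded or contains a cheap ray.*

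*Proof.* Given a sentence, form the test pair of Lemma 3.5, the system (3.2), and the stabilizer of Lemma 3.2. This takes polynomial time. Now apply Theorem 3.1 and Lemma 3.4. If the sentence is false, $\mathcal K$ and $\mu(\gamma)$ are bounded. If it is true, $\mathcal K$ contains a cheap ray and $\mu(\gamma)=\Theta(\gamma)$. Membership in $\forall\mathbb R$ is proved in Appendix C.2. ∎

**Remark.** Suppose that global gradient domination were equivalent to the solvability of LMIs, Riccati equations or other polynomial conditions that can be written down in polynomial time. It would then belong to $\exists\mathbb R$, and Theorem 3.2 would give $\exists\mathbb R=\forall\mathbb R$.

## 4 Gradient methods and convergence analysis

The two cases of Theorem 3.1 also determine how the gradient methods behave.

**Theorem 4.1.** *Consider the gradient flow.*

*(a) If $\mathcal K$ is bounded, then for all $K_0\in\mathcal K$ and $t>0$,*
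$$\delta(K_t)\le\min\{e^{-t/a}\delta(K_0),\ a/t\},$$
*with $a$ from Lemma 3.4(b). In particular $T(\gamma)\le a$.*

*(b) For every problem $T(\gamma)=O(\gamma)$. If $\mathcal K$ contains a cheap ray, then $T(\gamma)=\Theta(\gamma)$.*

*(c) Distinguishing $T(\gamma)=O(1)$ from $T(\gamma)=\Theta(\gamma)$ is $\forall\mathbb R$-hard, even for $m=1$ and identity matrices $Q,R,\Sigma_0$.*

*Proof.* Along the flow, $\dot\delta=-\|\nabla J\|_F^2$. Lemma 3.4(b) gives $\dot\delta\le-\max\{\delta,\delta^2\}/a$, which proves (a). Lemma 3.4(a) gives the upper bound in (b).

By the Cauchy–Schwarz inequality, $\|K_t-K_0\|_F^2\le t\,\delta(K_0)$. For the initial gain used in (3.10), this yields
$$T(\gamma)\ge\rho_\gamma^2/\gamma=\Omega(\gamma).\tag{4.1}$$
Part (c) now follows from the promise version of Theorem 3.2. ∎

For gradient descent $K_{j+1}=K_j-\alpha_j\nabla J(K_j)$, the role of time is played by $s_j=\sum_{i<j}\alpha_i$. We allow any positive stepsizes for which the iterates are stabilizing and
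$$J(K_{j+1})\le J(K_j)-\tfrac12\alpha_j\|\nabla J(K_j)\|_F^2.\tag{4.2}$$
This includes $\alpha_j\le1/L$, where $L$ is a smoothness constant on the initial sublevel set.

**Theorem 4.2.** *Assume (4.2). If $\mathcal K$ is bounded, then $\delta(K_j)\le2a/s_j$ for all $K_0\in\mathcal K$ and $j\ge1$. If $\mathcal K$ contains a cheap ray, then for each large $\gamma$ there is $K_0$ with $\delta(K_0)\le\gamma$ from which $\delta(K_j)\le1$ requires $s_j=\Omega(\gamma)$.*

*Proof.* Write $\delta_j=\delta(K_j)$. In the first case, $\delta_j-\delta_{j+1}\ge\alpha_j\delta_j\delta_{j+1}/(2a)$. So $1/\delta_{j+1}-1/\delta_j\ge\alpha_j/(2a)$ as long as $\delta_{j+1}>0$, and summation proves the claim. In the second case, (4.2) and the Cauchy–Schwarz inequality give $\|K_j-K_0\|_F^2\le2s_j\delta_0$. Hence $s_j\ge\rho_\gamma^2/(2\gamma)$. ∎

The difficulty is already present on a single compact sublevel set.

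**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given an instance and an integer $\gamma\ge2$ in binary, always returns a number $\hat\mu$ with*
$$\mu(\gamma)\le\hat\mu\le\gamma^{1-\varepsilon}\mu(\gamma).$$
*The same holds for $T(\gamma)$. Both statements hold for $m=1$ and identity matrices $Q,R,\Sigma_0$.*

*Proof.* Let $G$ be a graph on $N$ vertices with clique number $\mathrm{cl}(G)$, and let $2\le\nu\le N$. Set $\pi_w=2$ if $w_1w_2$ is an edge and $\pi_w=1$ otherwise, and set $\tau=2-2/(2\nu-1)$.

By the theorem of Motzkin and Straus (1965), the quadratic form of the adjacency matrix has maximum $1-1/\mathrm{cl}(G)$ on the simplex. Thus $\Pi^*=2-1/\mathrm{cl}(G)$. It follows that $\Pi^*>\tau$ exactly when $\mathrm{cl}(G)\ge\nu$, and that $|\Pi^*-\tau|\ge1/(2N^2)\ge2^{-\ell}$.

The stabilizer of Lemma 3.2 has integer entries, so $J(K^*)\le c$. By (2.3), the set $\{\delta\le1\}$ lies in the ball of radius $c$ about the origin. Also $\|Y_{K^*}\|\le J(K^*)$ and $\lambda_1(Y_{K^*})\ge1/(2\|A_{K^*}\|)$, so $1/a_1\le c$ and $a_2\le c$. There are two cases.

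- If $\mathrm{cl}(G)<\nu$, then Theorem 3.1(b), (3.9) and Theorem 4.1(a) give $\mu(\gamma),T(\gamma)\le c$ for all $\gamma$.
- If $\mathrm{cl}(G)\ge\nu$, then Theorem 3.1(a) gives $\rho_\gamma\ge\gamma/c$ for $\gamma\ge c$. By (3.10) and (4.1), $\mu(\gamma),T(\gamma)\ge\gamma/c$.

Fix one $c$ for both conclusions, and choose a power of two $\gamma>c^{2/\varepsilon}$ of polynomial length. Then $c\gamma^{1-\varepsilon}<\gamma/c$, so either approximation would decide whether $G$ has a clique of size $\nu$. ∎

## 5 Example

Take $N=\nu=3$ in the preceding proof, so that $\tau=8/5$. For the two connected graphs on three vertices, the exact values are as follows.

| Graph | $\bar\pi$ | $\Pi^*$ | $\Gamma_*$ | Stabilizers | $\mu(\gamma)$ and $T(\gamma)$ |
|---|---|---|---|---|---|
| Path | $117$ | $3/2$ | $1+\sigma/1170$ | bounded | $O(1)$ |
| Triangle | $135$ | $5/3$ | $1-\sigma/2025$ | contain a cheap ray | $\Theta(\gamma)$ |

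For the triangle, the ray comes from $x_1=x_2=x_3=2/\sqrt{15}$ and $\tilde x=g(x)/5$ in Lemma 3.3. For a general graph, the gradient flow has one exponential rate over all stabilizers if and only if the graph has no clique of size $\nu$.

## Appendix A. Some helpful lemmas

The first lemma is an analogue of the fact that a polynomial of fixed degree, with constant term 1 and no zeros in the unit disc, has bounded coefficients. Its proof is modelled on Pellet's dominant-term test.

**Lemma A.1.** *If $f=f_1+\dots+f_{10}$ and $\|(1-f)^{-1}\|<\infty$, then $\|f_i\|\le10^{110i}$ for each $i$.*

*Proof.* Put $\kappa=(1-f)^{-1}$, $b_0=1$ and $b_i=\|f_i\|$. Fix $t\in(0,1]$ and choose $j$ maximizing $t^j\|\kappa_j\|$. The maximum exists and is positive, since $\kappa_0=1$ and $\|\kappa_j\|\to0$.

For $1\le i\le10$, the term of degree $j+i$ in $\kappa(1-f)=1$ gives
$$\|\kappa_j\|\,b_i\le\sum_{l\ne i}\|\kappa_{j+i-l}\|\,b_l,$$
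where terms with negative index vanish. Multiplying by $t^{j+i}$ and using maximality, we obtain
$$t^ib_i\le\sum_{l\ne i}t^lb_l\qquad(1\le i\le10,\ 0<t\le1).\tag{A.1}$$

Suppose $b_i>1$, and let $t_0=b_i^{-1/i}$. For $t\in(t_0,1]$, the largest of the eleven numbers $t^lb_l$ has index $l\ge1$. By (A.1), another of them is within a factor 10 of it.

For each of the 55 pairs of indices, this can happen only when $\log t$ lies in an interval of length at most $2\log10$. Hence $\log(1/t_0)\le110\log10$. ∎

**Lemma A.2 (Elsner, 1985).** *Let $U,U'$ be $j\times j$ matrices. If an eigenvalue of $U'$ is at distance $\theta$ from the spectrum of $U$, then*
$$\theta^j\le\|U-U'\|\,(\|U\|+\|U'\|)^{j-1}.$$

## Appendix B. Boundedness of the set of mean-square stabilizers

*Proof of Theorem 3.1(b).* Here $1<\Gamma_*<2$. Let $K\in\mathcal K$, written as in (3.4), and put $h=\phi^\top\mathsf y$.

**Step 1: $\phi$ is bounded.** Lemmas 3.2 and A.1 give $\|H_kh\|\le c$. Since $k>2$,
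$$|\hat H_k(i\omega)|^2=\frac{k^2(\omega^2+4)}{\omega^2+(k-2)^2}\ge4 .$$
Thus $\|h\|\le c$, and Lemma 3.1(a) gives $|\phi|\le c$. It remains to bound $k$. We may assume $k\ge4$.

**Step 2: $\phi$ is nearly noise-free.** Let $E_k$ be causal convolution with $ke^{(2-k)t}$. Its norm on $L^2(\mathbb R_+)$ is at most $k/(k-2)\le2$. By (3.5),
$$H_kh=h(0)\,ke^{(2-k)t}+E_k(h'-2h),\tag{B.1}$$
where evaluation and differentiation refer to the last variable. Here
$$h(0)=\phi^\top d+\phi^\top C_0\mathsf y,\qquad h'-2h=\phi^\top(A_0-2I)\mathsf y .$$
The left side and the last term of (B.1) have norm at most $c$, while $\|ke^{(2-k)t}\|^2\ge k/2$. Therefore
$$|\phi^\top d|^2+\|\phi^\top C_0\mathsf y\|^2\le c/k .$$
By Lemma 3.1(a), $|\phi^\top[C_0\ \ d]|\le ck^{-1/2}$. Let $\bar\phi$ be the orthogonal projection of $\phi$ onto $\mathcal N^\perp$. Then
$$|\phi-\bar\phi|\le ck^{-1/2}.\tag{B.2}$$
Define $F$, $\bar C$ and $\bar\kappa$ by (3.6) with the noise-free vector $\bar\phi$.

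**Step 3: two spectral radii.** Identify $y\in\mathcal N$ with the state $(y,0)$. For $0\le i\le q$ define
$$G_iy=\int_0^\infty\psi_i(t)\,C_Ke^{A_Kt}y\,dt,\qquad\bar G_iy=\int_0^\infty\psi_i(t)\,\bar Ce^{A_0t}y\,dt .$$
Both maps send $\mathcal N$ into itself. On quadratic forms over $\mathcal N$, put
$$\mathcal G(S)=\sum_iG_i^\top SG_i,\qquad\bar{\mathcal G}(S)=\sum_i\bar G_i^\top S\bar G_i .$$

Equation (2.1) implies
$$\int_0^\infty e^{A_K^\top t}C_K^\top P_KC_Ke^{A_Kt}dt\preceq P_K .$$
Let $P$ be the restriction of the form $P_K$ to $\mathcal N$. Bessel's inequality gives $\mathcal G(P)\preceq P$. Since $P\succ0$ and $\mathcal G$ preserves order, its powers are bounded. So $\mathcal G$ has spectral radius at most 1.

By Lemma 2.1, $\bar\kappa-1=(F-r^\top)X[A_0,\bar C,d]$. The coefficient of the word $i_1\cdots i_j$ in $\bar\kappa$ is therefore
$$\Big(\int_0^\infty\psi_{i_j}(t)(F-r^\top)e^{A_0t}dt\Big)\bar G_{i_{j-1}}\cdots\bar G_{i_1}d .$$
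The proof of Lemma 3.3 shows that $\bar\kappa_j$ is a combination of words over $\{0,\dots,q\}$. Hence
$$\|\bar\kappa_j\|^2\le c\,d^\top\bar{\mathcal G}^{\,j-1}(I)\,d .$$
By Lemma 3.3(b), $\bar{\mathcal G}$ has spectral radius at least $\Gamma_*^{1/9}>1$.

**Step 4: the two operators are close.** Let $y\in\mathcal N$ be a unit vector, and put $v(t)=(A_0-2I)e^{A_0t}y$, so that $\|v\|\le c$. Applying (B.1) to the function $\phi^\top e^{A_0t}y$ gives
$$(G_i-\bar G_i)y=d\Big[(\phi^\top y)\,k\hat\psi_i(k-2)+\big\langle E_k(\phi-\bar\phi)^\top v,\psi_i\big\rangle+\big\langle(E_k-I)\bar\phi^\top v,\psi_i\big\rangle\Big].$$
We have $\bar\phi^\top y=0$, and $|k\hat\psi_i(k-2)|\le2$ by (3.1). By (B.2), the first two terms are at most $ck^{-1/2}$ in absolute value. For the third term,
$$|\hat E_k(i\omega)-1|^2\,|\hat\psi_i(i\omega)|^2=\frac4{\omega^2+(k-2)^2}.$$
Plancherel's theorem and the Cauchy–Schwarz inequality bound that term by $\|\bar\phi^\top v\|\sqrt{2/(k-2)}$. Since $\|\bar G_i\|\le c$, we conclude that
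$$\|\mathcal G\|+\|\bar{\mathcal G}\|\le c,\qquad\|\mathcal G-\bar{\mathcal G}\|\le ck^{-1/2}.$$

These operators act on a space of dimension at most $n^2$, and $n$ is polynomial in $\ell$. Step 3 and Lemma A.2 give
$$(\Gamma_*^{1/9}-1)^{n^2}\le ck^{-1/2}.$$
Finally, $\Gamma_*^{1/9}-1\ge(\Gamma_*-1)/18\ge(\tau-\Pi^*)/c$. Hence $k\le c\,(\tau-\Pi^*)^{-2n^2}$, and Step 1 completes the proof. ∎

## Appendix C. Complexity of the decision problems

Both arguments below use repeated squaring to represent very small or very large numbers. This device is standard; see Schaefer and Štefankovič (2017) and Jungeblut et al. (2024).

### C.1 Proof of Lemma 3.5

We use two published results.

- It is $\exists\mathbb R$-complete to decide whether equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ have a common solution in $[1/2,2]^\nu$ (Abrahamsen et al., 2022).
- Suppose an integer polynomial of degree at most 4 in $j$ variables has coefficients of at most $b$ bits and is positive on $\{s\ge0:\sum s_i\le1\}$. Then its minimum there is at least $2^{-b2^{O(j)}}$, with an absolute implied constant (Jeronimo and Perrucci, 2010).

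Start with equations as in the first result. Substitute $x_i=\frac12+3\nu s_i$, add the equations $2\nu(s_i+s_{\nu+i})=1$ for $1\le i\le\nu$, and clear denominators. Let $\Psi(s)$ be the sum of the squared residuals. The original equations are solvable exactly when $\Psi$ has a nonnegative zero, and every such zero has $\sum s_i=1/2$.

By the second result, we can compute a polynomially bounded integer $j\ge1$ such that, in the unsolvable case, $\Psi\ge2^{-2^j}$ on $\{s\ge0:\sum s_i\le1\}$.

Introduce variables $t_1,\dots,t_j$. Put $t_0=1$ and $r_i=t_i-t_{i-1}^2/4$, and consider
$$\Phi(s,t)=\Psi(s)+\sum_{i=1}^jr_i^2-\tfrac14t_j^2\qquad\text{on}\qquad\Big\{s,t\ge0:\ \sum_i s_i+\sum_{i=1}^j t_i\le1\Big\}.$$
Let $t^*$ be the solution of $r_1=\dots=r_j=0$. Then $0<t_i^*\le2^{-2^i}$ for $i\ge1$, and $\sum_{i\ge1}t_i^*<1/2$. In the solvable case, $\Phi$ therefore takes the value $-(t_j^*)^2/4<0$.

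On the whole domain, $|t_i-t_i^*|\le|r_i|+\frac12|t_{i-1}-t_{i-1}^*|$. Hence $(t_j-t_j^*)^2\le\frac43\sum r_i^2$, and
$$\tfrac14t_j^2\le\tfrac12(t_j^*)^2+\tfrac23\sum r_i^2 .$$
In the unsolvable case it follows that $\Phi\ge\Psi-(t_j^*)^2/2>0$.

Add a slack variable so that all $N$ variables sum to 1. Multiplying the terms of $\Phi$ by powers of this sum turns it into a quartic form with rational coefficients $\varphi_w$, $w\in\{1,\dots,N\}^4$. Put
$$\tau=1+2\max_w|\varphi_w|,\qquad\pi_w=\tau-\varphi_w .$$
Then $\pi_w\ge\tau/2$, so $(\Pi,\tau)$ is a test pair. On the simplex $\Pi=\tau-\Phi$, and hence $\Pi^*-\tau=-\min\Phi$ has the required sign. ∎

### C.2 Membership in $\forall\mathbb R$

For an instance with any number of inputs, consider the intervals
$$I_1=\{\theta>0:\ \exists K,K'\in\mathcal K,\ \ J(K)-J(K')>\theta\|\nabla J(K)\|_F^2\},$$
$$I_2=\{\theta>0:\ \exists K\in\mathcal K,\ \ \|K\|_F^2>\theta\}.$$
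Global gradient domination fails exactly when $I_1=(0,\infty)$, and $\mathcal K$ is unbounded exactly when $I_2=(0,\infty)$.

A gain is stabilizing if and only if (2.1) has a solution of the form $P=U^\top U$. Indeed, such a solution gives $E\int_0^\infty X^\top QX\,dt\le x^\top Px$ for the initial state $x$, by Itô's formula. Together with (2.2) and the formulas for $J$ and $\nabla J$, this describes each interval by an existential formula of polynomial length and bounded degree.

Consider an existential formula with one free variable, $j$ quantified variables, bounded degree and $b$-bit integer coefficients. Quantifier elimination replaces it by a quantifier-free formula whose coefficients have $b2^{O(j)}$ bits (Basu et al., 2006, Theorem 14.16). A finite endpoint of the set it defines is a root of a nonzero polynomial in that formula.

By Cauchy's root bound, we can therefore compute a polynomially bounded integer $l$ such that every finite endpoint of $I_1$ or $I_2$ is less than $2^{2^l}$. Each interval is unbounded exactly when it contains $2^{2^l}$. The equations $\theta_0=2$ and $\theta_{i+1}=\theta_i^2$ express this as an existential sentence of polynomial length. The complements of both problems are thus in $\exists\mathbb R$. ∎
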